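\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\STM}[2]{\mathrm{St}(#1,#2)}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Trace Error Bounds for\\
Extremal Eigenspace and Orthonormal Polar Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of two theorems of R.-C.~Li. They bound the error in an
approximate top eigenspace of a Hermitian matrix with a positive eigenvalue gap, and
in an approximate orthonormal polar factor of a matrix of full column rank. The upper
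bounds all come from one trace identity, obtained by expanding the orthonormality
constraint. The residual bounds come from a commutator and a factorization.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about how far a matrix $P\in\bbC^{n\times k}$ with orthonormal columns
can be from optimal when it nearly maximizes a trace. For $\tr(P^{\HH}HP)$ with $H$
Hermitian, a maximizer $P_*$ spans a top eigenspace of $H$. For $\Re\tr(P^{\HH}B)$,
it is an orthonormal polar factor of $B$. Assuming a positive eigenvalue gap in the
first case and $\rank(B)=k$ in the second, Li \cite[Theorems~3.1 and~4.1]{li26}
bounded the distance between the column spaces of $P$ and $P_*$ from below by a
residual and from above by the deficit in the trace. For the polar factor he also
bounded $\|P-P_*\|_{\F}$ in two special cases. These results are used in the
convergence analysis of iterations on Stiefel manifolds \cite{li23,lwy26}.

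The proof of the polar factor theorem in \cite{li26} has three separate parts. It
relies on von Neumann's trace inequality, the CS decomposition, an alignment of
bases, and a perturbation theorem for polar factors. For the eigenspace, the lower
bound is proved by a block calculation and the upper bound is quoted from
\cite[Theorem~1]{kv91}; the latter is known in statistics as the curvature lemma
\cite{vl13}. The shortest arguments we know for the upper bounds are those of Tang,
Khoo, Lai, and Lim \cite[Lemmas~3.1 and~4.1]{tkll26}, for real matrices. They are two
separate termwise estimates, one over singular vectors and the other over the
diagonal entries of a projector in an eigenbasis. The first already bounds
$\|P-P_*\|_{\F}$ for every $P$, so that strengthening of Li's theorem is not ours.
Neither lemma treats the residuals.

Our contribution is a simpler route to the complete theorems. Lemma~\ref{lm:key} is
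proved by expanding one product and taking a trace, with no choice of basis and no
termwise estimate. It does the work of both lemmas of \cite{tkll26}: applied to $B$
it bounds $\|P-P_*\|_{\F}$, and applied to a shift of $H$ it gives the eigenspace
bound. Applied to $P^{\HH}P_*$, it also replaces von Neumann's inequality. A
commutator replaces the block calculation of \cite{li26}. Beyond elementary
properties of traces and norms, we use only the spectral theorem and the existence
of a polar decomposition.

The devices themselves are familiar. The identity is a completion of squares, and it
is implicit in the semidefinite programming certificates of
\cite[Lemmas~3.2 and~4.2]{tkll26}. Writing the eigenvalue trace deficit with weights
$|\lambda_i-\mu|$, where $\mu$ lies in the gap, is an idea found in statistics
\cite[Lemma~2.6]{rw20} and in mathematical physics \cite{bbhs99}. The link between
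spectral projectors and polar factors through the matrix sign function is classical
\cite{hi08}, as is the commutator form of the gradient of a trace function on
projectors \cite{hm94}.

Section~\ref{sec:prelim} recalls the canonical angles and proves the identity.
Sections~\ref{sec:eig} and~\ref{sec:polar} treat the eigenspace and the polar factor,
including the stronger statements made in the footnotes of \cite{li26}.
Section~\ref{sec:concl} closes with some remarks.

{\bf Notation.}
We write $A^{\HH}$ for the conjugate transpose of $A$, $\cR(A)$ for its column space,
and $\Re$ for the real part. For $1\le k\le n$,
\[
\STM{k}{n}=\{P\in\bbC^{n\times k}:P^{\HH}P=I_k\}.
\]
The largest singular value of $A$, the smallest, and the sum of all of them are
$\|A\|_2$, $\sigma_{\min}(A)$, and $\|A\|_{\tr}$. The Frobenius norm $\|A\|_{\F}$
comes from the inner product $\tr(A^{\HH}C)$. For Hermitian matrices, $A\succeq C$
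($A\succ C$) says that $A-C$ is positive semidefinite (definite).

\section{Canonical angles and a trace identity}\label{sec:prelim}
For $P,P_*\in\STM{k}{n}$, write the singular values of $P^{\HH}P_*$ as
$\cos\theta_i$ with $\theta_i\in[0,\pi/2]$. The $\theta_i$ are the canonical angles
between $\cR(P)$ and $\cR(P_*)$, and throughout
\[
\Theta=\Theta(\cR(P),\cR(P_*))=\diag(\theta_1,\dots,\theta_k).
\]
We have
\begin{equation}\label{eq:sin}
\|\sin\Theta\|_{\F}^2=\|(I-PP^{\HH})P_*\|_{\F}^2
   =\tfrac12\|P_*P_*^{\HH}-PP^{\HH}\|_{\F}^2,
\end{equation}
because each of the three expands to $k-\|P^{\HH}P_*\|_{\F}^2$.

Every $A\in\bbC^{m\times p}$ with $p\le m$ has a polar decomposition $A=U_*\Lambda$,
where $U_*\in\STM{p}{m}$ and $\Lambda\succeq0$ \cite[Chapter~8]{hi08}. Since
$\Lambda^2=A^{\HH}A$, the eigenvalues of $\Lambda$ are the singular values of $A$,
and the orthonormal polar factor $U_*$ is unique when $\rank(A)=p$.

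\begin{lemma}\label{lm:key}
Let $A=U_*\Lambda\in\bbC^{m\times p}$ be a polar decomposition. Given
$U\in\STM{p}{m}$, put $E=U_*-U$. Then
\begin{equation}\label{eq:key}
\|A\|_{\tr}-\Re\tr(U^{\HH}A)=\Re\tr(E^{\HH}A)
  =\tfrac12\tr(E\Lambda E^{\HH})\ge\tfrac12\sigma_{\min}(A)\|E\|_{\F}^2.
\end{equation}
\end{lemma}

\begin{proof}
The first equality holds because $U_*^{\HH}A=\Lambda$. The constraint
$(U_*-E)^{\HH}(U_*-E)=I$ reads
\[
E^{\HH}U_*+U_*^{\HH}E=E^{\HH}E.
\]
Multiplying by $\Lambda$ and taking traces gives
$\tr(E^{\HH}A)+\tr(A^{\HH}E)=\tr(E\Lambda E^{\HH})$, the second equality. The
inequality follows from $\Lambda\succeq\sigma_{\min}(A)I$.
\end{proof}

\section{Extremal Eigenspace}\label{sec:eig}
The next theorem is \cite[Theorem~3.1]{li26}, with the residual bound stated for an
arbitrary invariant subspace as in the footnote there.

\begin{theorem}\label{thm:eig}
Let $H\in\bbC^{n\times n}$ be Hermitian with eigenvalues
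$\lambda_1\ge\dots\ge\lambda_n$, and let $P,P_*\in\STM{k}{n}$ with $\cR(P_*)$
invariant under $H$.
\begin{enumerate}[{\rm (a)}]
\item We have
\[
\|HP-P(P^{\HH}HP)\|_{\F}\le(\lambda_1-\lambda_n)\|\sin\Theta\|_{\F}.
\]
\item If $k<n$, $\delta:=\lambda_k-\lambda_{k+1}>0$, and $\cR(P_*)$ belongs to
$\lambda_1,\dots,\lambda_k$, then
$\eta:=\tr(P_*^{\HH}HP_*)-\tr(P^{\HH}HP)$ is nonnegative and
\[
\|\sin\Theta\|_{\F}\le\sqrt{\eta/\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=P_*P_*^{\HH}-PP^{\HH}$, so that $\|D\|_{\F}^2=2\|\sin\Theta\|_{\F}^2$ by
\eqref{eq:sin}.

For item (a), let $R=HP-P(P^{\HH}HP)$. As $H$ commutes with $P_*P_*^{\HH}$,
\[
HD-DH=PP^{\HH}H-HPP^{\HH}=PR^{\HH}-RP^{\HH}.
\]
The last two terms have norm $\|R\|_{\F}$ each, and they are orthogonal because
$P^{\HH}R=0$. In an orthonormal eigenbasis of $H$, the $(i,j)$ entry of $HD-DH$ is
$\lambda_i-\lambda_j$ times that of $D$. Hence
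\[
2\|R\|_{\F}^2=\|HD-DH\|_{\F}^2\le(\lambda_1-\lambda_n)^2\|D\|_{\F}^2
   =2(\lambda_1-\lambda_n)^2\|\sin\Theta\|_{\F}^2.
\]

For item (b), take
\[
A=H-\tfrac12(\lambda_k+\lambda_{k+1})I,\qquad
U_*=2P_*P_*^{\HH}-I,\qquad U=2PP^{\HH}-I.
\]
The reflections $U_*$ and $U$ are unitary. The eigenvalues of $A$ are at least
$\delta/2$ on $\cR(P_*)$, where $U_*$ acts as $I$, and at most $-\delta/2$ on
$\cR(P_*)^{\perp}$, where $U_*$ acts as $-I$. Thus $A=U_*(U_*A)$ is a polar
decomposition and $\sigma_{\min}(A)\ge\delta/2$. Since $U_*-U=2D$ and $\tr D=0$,
Lemma~\ref{lm:key} gives
\[
2\eta=\tr(2DA)\ge\frac{\delta}{4}\|2D\|_{\F}^2=2\delta\|\sin\Theta\|_{\F}^2.
\qedhere
\]
\end{proof}

\section{Orthonormal Polar Factor}\label{sec:polar}
All parts of \cite[Theorem~4.1]{li26} are contained in one chain of inequalities.

\begin{theorem}\label{thm:polar}
Let $B\in\bbC^{n\times k}$ have rank $k$ and polar decomposition $B=P_*\Lambda$. For
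$P\in\STM{k}{n}$, put
\[
\eta=\|B\|_{\tr}-\Re\tr(P^{\HH}B),\qquad
\epsilon=\sqrt{\frac{2\eta}{\sigma_{\min}(B)}}.
\]
Then $\eta\ge0$ and
\begin{equation}\label{eq:chain}
\frac{\|B-P(P^{\HH}B)\|_{\F}}{\|B\|_2}\le\|\sin\Theta\|_{\F}
  \le2\|\sin\tfrac12\Theta\|_{\F}\le\|P-P_*\|_{\F}\le\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from $B-P(P^{\HH}B)=[(I-PP^{\HH})P_*]\Lambda$, together
with \eqref{eq:sin} and $\|\Lambda\|_2=\|B\|_2$. The second is
$\sin\theta\le2\sin(\theta/2)$. For the third, Lemma~\ref{lm:key} with $A=P^{\HH}P_*$
and $U=I_k$ gives $\Re\tr(P^{\HH}P_*)\le\sum_i\cos\theta_i$, and so
\[
\|P-P_*\|_{\F}^2=2k-2\Re\tr(P^{\HH}P_*)\ge\sum_{i=1}^k(2-2\cos\theta_i)
   =4\|\sin\tfrac12\Theta\|_{\F}^2.
\]
The fourth, along with $\eta\ge0$, is Lemma~\ref{lm:key} with $A=B$ and $U=P$.
\end{proof}

We now match \eqref{eq:chain} with the three items of \cite[Theorem~4.1]{li26}.
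Item~(a) there consists of the first inequality and $\|\sin\Theta\|_{\F}\le\epsilon$,
sharpened in a footnote to $2\|\sin\frac12\Theta\|_{\F}\le\epsilon$. Item~(b) states
that
\begin{equation}\label{eq:li-b}
\|P-P_*\|_{\F}\le
\left(1+\frac{2\|B\|_2}{\sigma_{\min}(B)+\sigma_{\min}(P^{\HH}B)}\right)\epsilon
\qquad\text{if }P^{\HH}B\succ0,
\end{equation}
and item~(c) that $\|P-P_*\|_{\F}\le\epsilon$ if $\cR(P)=\cR(P_*)$. Both follow from
the last inequality in \eqref{eq:chain}, which is the complex form of
\cite[Lemma~3.1]{tkll26}. It needs neither side condition, and it replaces the factor
in \eqref{eq:li-b}, which is always at least $2$, by $1$.

Changing the basis of $\cR(P)$ gives \cite[Corollary~4.1]{li26}, without the rank
condition on $P^{\HH}B$ imposed there.

\begin{corollary}\label{cor:polar}
In the setting of Theorem~\ref{thm:polar}, let $Q\in\STM{k}{k}$ be any orthonormal
polar factor of $P^{\HH}B$. Then \eqref{eq:chain} holds with $\|PQ-P_*\|_{\F}$ in
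place of $\|P-P_*\|_{\F}$ and with $\epsilon$ formed from
$\eta=\|B\|_{\tr}-\|P^{\HH}B\|_{\tr}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:polar} to $PQ$. Neither $PP^{\HH}$ nor $\Theta$ changes, and
$\tr((PQ)^{\HH}B)=\|P^{\HH}B\|_{\tr}$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
The upper bounds in the two theorems of \cite{li26} express the same fact: the trace
deficit is a weighted squared distance to a polar factor. For an eigenspace, that
factor is the reflection in the eigenspace.

The identity also yields the description of the maximizers in
\cite[Lemma~4.2]{li26}, for $B=P_*\Lambda$ of any rank. By \eqref{eq:key} the deficit
equals $\frac12\|(P_*-P)\Lambda^{1/2}\|_{\F}^2$, so it is nonnegative and vanishes
exactly when $B=P\Lambda$. All the proofs above apply unchanged to real matrices.

{\small
\begin{thebibliography}{99}

\bibitem{bbhs99}
V.~Bach, J.-M.~Barbaroux, B.~Helffer, and H.~Siedentop.
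On the stability of the relativistic electron-positron field.
{\em Comm. Math. Phys.}, 201:445--460, 1999.

\bibitem{hm94}
U.~Helmke and J.~B.~Moore.
{\em Optimization and Dynamical Systems}. Springer, London, 1994.

\bibitem{hi08}
N.~J.~Higham.
{\em Functions of Matrices: Theory and Computation}. SIAM, Philadelphia, 2008.

\bibitem{kv91}
J.~Kova\v{c}-Striko and K.~Veseli\'{c}.
Some remarks on the spectra of Hermitian matrices.
{\em Linear Algebra Appl.}, 145:221--229, 1991.

\bibitem{li23}
R.-C.~Li.
A theory of the NEPv approach for optimization on the Stiefel manifold.
arXiv:2305.00091, 2023.

\bibitem{li26}
R.-C.~Li.
Approximations of extremal eigenspace and orthonormal polar factor.
arXiv:2601.04479, 2026.

\bibitem{lwy26}
R.-C.~Li, L.~Wang, and M.~Yang.
Convergence analysis of two alternating iterative schemes for Tucker decomposition.
arXiv:2605.17793, 2026.

\bibitem{rw20}
M.~Rei{\ss} and M.~Wahl.
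Nonasymptotic upper bounds for the reconstruction error of PCA.
{\em Ann. Statist.}, 48:1098--1123, 2020. arXiv:1609.03779.

\bibitem{tkll26}
T.~Tang, Y.~Khoo, Z.~Lai, and L.-H.~Lim.
Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time.
arXiv:2611.37748, 2026.

\bibitem{vl13}
V.~Q.~Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
{\em Ann. Statist.}, 41:2905--2947, 2013.

\end{thebibliography}
}

\end{document}
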